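\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\title{The number of oracle queries needed to beat the two-for-one swap
heuristic in a $k$-polymatroid with a small optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a $k$-polymatroid on $n$ elements, given by a value oracle,
and let $r$ be the maximum size of an independent set (a matching) of $f$.
The two-for-one swap heuristic makes $O(r^2n^2)$ queries and has
approximation ratio $2/(k+1)$.
We ask which ratios can be reached with $h(r)\,n^p$ queries,
where $h$ is an arbitrary function.
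For the intersection of $k$ matroids, $p=1$ is known to give an
optimum solution.

Here we show that beating $p/(p+k-1)$, for an integer $p$,
takes $\Omega(n^{p+1})$ queries.
So the greedy algorithm is optimal for all exponents below $2$, and the
two-for-one swap heuristic is optimal for all exponents below $3$.
We also show that for $k\geq 7$ no exponent and no function $h$ allow
a ratio above $2/\lfloor (k-1)/2\rfloor$. This matches asymptotically
the ratio $(4-o(1))/k$ that is known to be reachable in polynomial time.
\end{abstract}

\noindent\textbf{Keywords:} Approximation Algorithm; Matroid Parity;
Query Complexity; Parameterized Complexity.

\noindent\textbf{MSC:} 05B35; 68Q17; 68W25; 90C27.

\section{Introduction}

A {\em polymatroid} on a finite set $N$ is an integer-valued,
non-decreasing and submodular set function $f$ with $f(\emptyset)=0$.
It is a {\em $k$-polymatroid} if no single element has value above $k$.
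A set $S$ of elements of positive value is {\em independent} when
$f(S)=\sum_{e\in S}f(e)$. The problem of finding a largest independent
set is called MISkP, or Matroid $k$-Parity.
We write $n=|N|$ and use $r$ for the optimum.
An algorithm learns about $f$ by querying values $f(S)$.
It may be randomized, in which case it must succeed with probability
at least $2/3$. We count its queries in the worst case
and do not limit its computation.

The greedy algorithm has ratio $1/k$ and makes $O(n)$ queries.
C\u alinescu and Calinescu \cite{CC} prove that
the two-for-one swap heuristic, which adds an element or replaces one
element by two for as long as it can, has ratio $2/(k+1)$.
Lee, Sviridenko, and Vondr\'ak \cite{LSV} obtain $2/k-\eps$ with larger swaps.
Recently Hajiaghayi and Mittal \cite[Theorems 1.4 and 1.7]{HM}
reached $(4-o(1))/k$ in randomized polynomial time, and showed that
for large $k$ polynomially many queries cannot give $(4+\eps)/k$,
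even for the special case of $k$-Matroid Intersection.
In that special case they reach $(4-o(1))/k$ in linear time
\cite[Theorem 1.2]{HM}.

For $k$-Matroid Intersection this barrier disappears when the optimum
is small: Huang and Ward \cite{HW} find an optimum solution with
$h(r,k)\,n$ queries. Marx \cite{Marx} gives an exact
fixed-parameter algorithm for linearly represented polymatroids.
For general polymatroids an exact solution takes $\Omega(n^r)$ queries
already when $k=2$, by the construction of Jensen and Korte \cite{JK}
and Lov\'asz \cite{Lov}. That construction only separates $r$ from $r-1$.
It leaves room, for every $k$, for a $(1-\eps)$-approximation with
$h(r,k)\,n^{O(1/\eps)}$ queries.

In this paper, we ask whether the two-for-one swap heuristic makes the
best use of its quadratically many queries, and how much a larger
exponent can buy. For real $p\geq1$, let $\alpha_k(p)$ be the supremum
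of the ratios reached with at most $h(r)\,n^p$ queries,
over all functions $h$. We prove two lower bounds.
In both, the constant hidden by $\Omega$ may depend on
everything except $n$.

\begin{theorem}\label{t_steps}
Let $k\geq2$ and $p\geq1$ be integers. Finding an independent set of size
$p+1$ in $k$-polymatroids with optimum $p+k-1$ takes
$\Omega(n^{p+1})$ queries.
\end{theorem}

\begin{theorem}\label{t_limit}
Let $d\geq3$, $k\geq 2d+1$ and $p\geq2$ be integers, and let $\eps>0$.
There is an integer $r$ such that finding an independent set of size
more than $(2/d+\eps)r$ in $k$-polymatroids with optimum $r$ takes
$\Omega(n^p)$ queries. For every $k\geq3$, the same holds with
$17/18$ in place of $2/d$.
\end{theorem}

Together with the known algorithms, they give
\[
\alpha_k(p)=\frac1k \ \ (1\leq p<2),\qquad
\alpha_k(p)=\frac2{k+1}\ \ (2\leq p<3),\qquad
\sup_p\alpha_k(p)=\frac{4+o(1)}{k}.
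\]
The first equality shows that the linear-time result of \cite{HM}
does not extend to MISkP. The third strengthens their lower bound
for MISkP from polynomially many queries to $h(r)\,n^{O(1)}$ queries.
Also, no fixed-parameter approximation scheme exists for $k\geq3$,
while $k=2$ has a polynomial-time one \cite{LSV}.

For $k=2$, Theorem \ref{t_steps} is the bound of \cite{JK,Lov}.
Our function for general $k$ depends only on the numbers of elements
inside and outside a hidden set, as do those of Nemhauser and Wolsey
\cite{NW}. The outline of the proof of Theorem \ref{t_limit} comes from
\cite{HM}, which builds on \cite{LM,LST}: sample a constraint graph of
degree $d$, spend rank $d$ at each end of an edge, and add one hidden
matroid. To keep $r$ fixed we need a single graph that works for
arbitrarily large alphabets. The two new parts are an equality test of
rank $d$ for any number of labels (Section \ref{s_eq}), and a
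graph whose soundness does not depend on the alphabet
(Section \ref{s_graph} and the start of Section \ref{s_limit}).
Our hidden matroid is a case of the construction of Balcan and Harvey
\cite{BH}.

\section{Preliminaries}

We write $z_+=\max(z,0)$. As noted in \cite{CC}, one can assume that
$f(e)=k$ for all $e$. Replace each element $e$ by a block $M_e$ of $k$
points, and for a set $P$ of points let
\begin{equation}\label{e_nat}
\hat f(P)=\min_{S\subseteq N}
\Big(f(S)+\big|P\setminus\textstyle\bigcup_{e\in S}M_e\big|\Big).
\end{equation}
Then $\hat f$ is the rank function of a matroid and
$\hat f(\bigcup_{e\in S}M_e)=f(S)$ \cite[Section 44.6b]{Sch}.
Matroid $k$-Parity is usually stated with an oracle for such a matroid.
Submodular minimization computes $\hat f$ with polynomially many queries
to $f$, so the algorithm of \cite{HM} runs in our model.
We will note that our lower bounds hold for queries to $\hat f$ as well.
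Both rest on a standard observation.

\begin{lemma}\label{l_hide}
Let $f_0$ be a set function on $N$ with $f_0(S)<k|S|$ whenever $|S|>z$.
Let $f$ be a random $k$-polymatroid on $N$, with all elements of value $k$,
such that $\Pr[f(S)\neq f_0(S)]\leq\pi$ for every $S$.
Then an algorithm making $Q$ queries returns an independent set of
size more than $z$ with probability at most $(Q+1)\pi$.
\end{lemma}

\begin{proof}
Fix the random bits and run the algorithm on $f_0$ for up to $Q$ queries.
With probability at least $1-(Q+1)\pi$, the function $f$ equals $f_0$ on
these queries and on the output, if there is one. The run on $f$ is then
the same, and does not return an independent set of size more than $z$.
\end{proof}

Let $\F$ be the field with $s$ elements. The {\em Grassmann graph}
has the $a$-dimensional subspaces of $\F^b$ as vertices, where $0<a<b$.
Two are adjacent when their intersection has dimension $a-1$.
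Put $[i]=(s^i-1)/(s-1)$. We will use:

\begin{theorem}[Theorem 9.3.3 of \cite{BCN}]
The Grassmann graph is connected and regular of degree $s[a][b-a]$.
Its eigenvalues are $s^{i+1}[a-i][b-a-i]-[i]$ for $0\leq i\leq\min(a,b-a)$.
\end{theorem}

Since $[a-i]\leq[a]/s^i$, the second eigenvalue is at most $1/s$ times
the degree. So for a function $\phi$ from the vertices to $[0,1]$ and
a uniformly random ordered pair $(A,A')$ of adjacent vertices,
\begin{equation}\label{e_mix}
\E[\phi(A)\phi(A')]\leq(\E\phi)^2+(\E\phi)/s .
\end{equation}

\section{The cost of beating the two-for-one swap heuristic}

We prove Theorem \ref{t_steps}. Let $r=p+k-1$ and let $B$ be a uniformly
random $r$-subset of $N$. For $S\subseteq N$, write $a=|S\setminus B|$ and
$b=|S\cap B|$, and define
\[
\nu(S)=\begin{cases}(a+b-p)_+ & \mbox{if } b\leq p,\\
a(b-p+1) & \mbox{if } b\geq p,\end{cases}
\qquad g(S)=k|S|-\nu(S),\qquad f(S)=\min(g(S),kr).
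\]
The two cases agree at $b=p$.

We claim that $f$ is a polymatroid. When $b<p$, adding any element
raises $\nu$ by $1$ if $a+b\geq p$ (which needs $a\geq1$), and by $0$
otherwise. When $b\geq p$, adding an element outside $B$ raises $\nu$ by
$b-p+1\leq k$, and adding an element of $B$ raises it by $a$.
For each element, this increment does not decrease as $S$ grows.
Hence $g$ is submodular. Moreover, $g$ can go down only when an element
of $B$ is added while $b\geq p$ and $a>k$. For $b\geq p$ we have
\begin{equation}\label{e_bil}
g(S)=kr+(a-k)(r-b),
\end{equation}
so $f$ equals $kr$ before and after such a step. Thus $f$ is monotone.
Now consider the inequality $f(S+e)+f(S+e')\geq f(S)+f(S+e+e')$.
If a term on the left equals $kr$, it follows from monotonicity.
Otherwise $f=g$ on $S$, $S+e$ and $S+e'$, and it follows from the
submodularity of $g$. The claim is proved.
Every element has value $k$, and $f(B)=kr=f(N)$, so the optimum is $r$.

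Let $f_0(S)=\min(k|S|,\,(k-1)|S|+p,\,kr)$, which is below $k|S|$ when
$|S|>p$. If $b\leq p$, then $f(S)=f_0(S)$.
If $b>p$ and $|S|\geq r+k$, then $a\geq k$, so $f(S)=kr$ by (\ref{e_bil}).
In this case $f_0(S)=kr$ too, as $(k-1)(r+k)+p=kr+(k-1)^2$.
So $f$ and $f_0$ differ only on sets of fewer than $r+k$ elements that
contain $p+1$ elements of $B$. Lemma \ref{l_hide} applies with $z=p$ and
$\pi=\binom{r+k}{p+1}(r/n)^{p+1}$, and Theorem \ref{t_steps} follows.

{\bf Note.} If $P$ meets at least $kr+r+k$ blocks, then every $S$ in
(\ref{e_nat}) has at least $r+k$ elements or leaves $kr$ points of $P$
uncovered. Hence $\hat f(P)=\hat f_0(P)=kr$. If $P$ meets fewer blocks,
the two values can differ only when $p+1$ of these blocks belong to $B$.
The bound therefore holds for queries to $\hat f$.

{\bf Tightness.} For $p=1$ the greedy algorithm has the matching ratio.
For $p=2$ the two-for-one swap heuristic has it, by \cite{CC}.
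The heuristic improves its solution at most $r$ times, and each search
for an improvement takes $O(rn^2)$ queries.

\section{A polymatroid that tests equality}\label{s_eq}

The rest of the paper proves Theorem \ref{t_limit}.

\begin{lemma}\label{l_eq}
For any partition of a finite set into classes and any $d\geq1$,
there is a $d$-polymatroid, with all elements of value $d$, whose
independent sets are the sets of at most $d$ elements from a single class.
\end{lemma}

\begin{proof}
For a set $S$, let $b$ be the larger of $\lceil|S|/2\rceil$ and the
greatest number of elements of $S$ in one class. Let $a=|S|-b$, so
$a\leq b$, and define
\[
g(S)=d^2-(d-a)_+(d-b)_+ .
\]
Thus $g(S)=d|S|-ab$ if $b\leq d$, and $g(S)=d^2$ if $b\geq d$.
We get $g(S)=d|S|$ exactly when $a=0$ and $b\leq d$, that is, for the
sets in the statement.

Adding an element $e$ to $S$ raises exactly one of $a,b$ by one.
Suppose $S$ has $c$ elements in the class of $e$, and let $c'$ be
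the greatest number it has in another class.
If $c\geq|S|/2$, then $b$ rises, and $ab$ grows by $a=|S|-c$.
If $c<|S|/2$, then $b=\max(\lceil|S|/2\rceil,c')$, and $b$ rises only
if $a=b$; so $ab$ grows by $b$. In both cases $ab$ grows by
\[
\lambda=\min\big(|S|-c,\ \max(\lceil|S|/2\rceil,c')\big)\leq b .
\]
The marginal value of $e$ is $d-\lambda$ if $b<d$, and $0$ otherwise.
It is non-negative. It does not increase as $S$ grows, since none of
$|S|-c$, $|S|$, $c'$ and $b$ decreases.
\end{proof}

\section{A sparse graph of subspaces}\label{s_graph}

From now on $s$ is a prime. Each vertex $v$ of our graph will carry
a $D$-dimensional subspace $A_v$ of $\F^L$.
A {\em labeling} $(U,\sigma)$ gives each vertex $v$ of a set $U$
a linear map $\sigma_v:A_v\to\F$.
A pair $v,v'$ is {\em consistent} if both are in $U$ and
$\sigma_v=\sigma_{v'}$ on $A_v\cap A_{v'}$.
A linear map $w:\F^L\to\F$ {\em fits} $v\in U$ if it equals $\sigma_v$
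on $A_v$. For an edge $e=vv'$, put $A_e=A_v+A_{v'}$.

\begin{lemma}\label{l_graph}
For all $d\geq3$ and $\eps>0$ there are $D\geq 2$ and $\eta\in(0,1)$ with the
following property. For all $L>D+1$ and all large enough primes $s$,
there is a graph $G$ with $m>0$ edges and maximum degree at most $d$,
with subspaces $A_v$ such that $\dim A_e=D+1$ for every edge $e$, and:
\begin{enumerate}
\item[(i)] no proper subspace of $\F^L$ contains $A_e$ for more than
$2m/s$ edges $e$;
\item[(ii)] for every labeling and every set $H$ of more than
$(2/d+\eps)m$ consistent edges, some $w$ fits both ends of at least
$\eta m$ edges of $H$.
\end{enumerate}
\end{lemma}

We first set up the vertices. Choose $\xi\in(0,1/6]$ with
$\frac{(1+\xi)(1+2\xi)}{1-2\xi}\cdot\frac2d\leq\frac2d+\eps$.
Put $\kappa=1/(1+\xi)$, take an integer $j$ with $1-1/j>\kappa$, and let
$D=2j$. A constant $\delta\in(0,1)$, depending only on $d$ and $\eps$,
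will be fixed later, and we assume $s\geq\delta^{-2}$.
The vertex set $V$ consists of $R$ copies of every $D$-dimensional
subspace of $\F^L$, where $R$ is large compared to all the other parameters.

By a {\em random pair} we mean a uniformly random ordered pair $(v,v')$
such that $A_v$ and $A_{v'}$ are adjacent in the Grassmann graph.
Given either vertex, $A_v\cap A_{v'}$ is a uniformly random hyperplane
of its subspace. Two different linear maps on that subspace coincide
on this hyperplane with probability at most $s^{1-D}$.
For a labeling with $U\neq\emptyset$, we write $u=|U|/|V|$.
The next lemma is a subspace test in the style of \cite{RS}, which we
prove by the Fourier method of \cite{BCHKS}.

\begin{lemma}\label{l_test}
If no $w$ fits more than $\delta|V|$ vertices, then a random pair is
consistent with probability at most $3\delta^{1/3}u$.
\end{lemma}

\begin{proof}
For a non-zero $x\in\F^L$ and $c\in\F$, let $g(x,c)$ be the probability
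that $v\in U$ and $\sigma_v(x)=c$, where $v$ is uniform among the vertices
with $x\in A_v$. Let $g(0,c)=0$. Then $g(\lambda x,\lambda c)=g(x,c)$ for
$\lambda\neq0$. Also $\sum_cg(x,c)\leq1$ and
$\E_{x\neq0}\sum_cg(x,c)=u$. Define $\beta$ by
$\E_{x\neq0}\sum_cg(x,c)^2=\beta u$. Equivalently, $\beta$ is the mean of
$g(x,\sigma_v(x))$ over uniform $v\in U$ and uniform non-zero $x\in A_v$.

Take a random pair and a uniform non-zero $x\in A_v\cap A_{v'}$.
Then $x$ is uniform among the non-zero vectors. Given $x$, the two
subspaces form a uniform edge of a Grassmann graph in
$\F^L/\langle x\rangle$. For each $c$, apply (\ref{e_mix}) with $\phi(A)$
the fraction of the copies of $A$ whose label maps $x$ to $c$.
Summing over $c$, the pair is consistent with probability at most
$(\beta+1/s)u$.

To bound $\beta$, let $T(x,y)=\sum_{c,c'}g(x,c)g(y,c')g(x+y,c+c')$, and let
$\bar T$ be its mean over linearly independent pairs $x,y$.
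We may draw such a pair inside $A_v$, for a uniform $v\in V$.
If $v\in U$, keep only the term with $c=\sigma_v(x)$ and $c'=\sigma_v(y)$.
Given the plane spanned by $x$ and $y$, the vectors $x,y,x+y$ span a
uniform triple of distinct lines among the $s+1$ lines of the plane.
Three independent lines fail to be distinct with probability at most $3/s$.
So the kept term has conditional mean at least $\beta'^3-3/s$, where
$\beta'$ is the mean of $g(x,\sigma_v(x))$ over the non-zero vectors of
the plane. Convexity gives $\bar T\geq(\beta^3-3/s)u$.

For an upper bound, let $\chi(c)=\exp(2\pi ic/s)$ and
$\Gamma_\lambda(x)=\sum_cg(x,c)\chi(\lambda c)$. Then
\[
T(x,y)=\frac1s\sum_{\lambda\in\F}
\Gamma_\lambda(x)\Gamma_\lambda(y)\overline{\Gamma_\lambda(x+y)} .
\]
Average over all $x,y\in\F^L$. The product for $\lambda=0$ has mean at
most $u$. For $\lambda\neq0$ we have $\Gamma_\lambda(x)=\Gamma_1(\lambda x)$,
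so the product has mean $\sum_w\gamma_w|\gamma_w|^2$, where
\[
\gamma_w=\E_x\big[\Gamma_1(x)\chi(-w(x))\big]
=(1-s^{-L})\,u\;\E_{v\in U}\;\E_{0\neq x\in A_v}\,\chi(\sigma_v(x)-w(x)).
\]
The innermost mean is $1$ if $w$ fits $v$, and $-1/(s^D-1)$ otherwise.
Hence $\gamma_w$ is real and at most $\delta$. By Parseval's identity,
$\sum_w\gamma_w^2=\E|\Gamma_1|^2\leq u$. So $T$ has mean at most
$(\delta+1/s)u$. As $T\geq0$ and at least half of all pairs are linearly
independent, $\bar T\leq2(\delta+1/s)u$.
We conclude that $\beta^3\leq2\delta+5/s\leq8\delta$, and
$\beta+1/s\leq3\delta^{1/3}$.
\end{proof}

To each labeling we attach a list, built as follows. While some $w$ fits
more than $\delta|V|$ of the remaining vertices of $U$, put $w$ on the list
and remove the vertices it fits. The list has at most
$u/\delta\leq1/\delta$ members. Call a consistent pair {\em stray} if no
listed map fits both of its vertices. In a stray pair, either both
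vertices were never removed, or a listed map fits exactly one of them.
Lemma \ref{l_test} handles the first case. In the second, the label of
the other vertex differs from the listed map but coincides with it on
$A_v\cap A_{v'}$. Therefore
\begin{equation}\label{e_stray}
\Pr[\mbox{a random pair is stray}]\leq
3\delta^{1/3}u+2us^{1-D}/\delta\leq5\delta^{1/3}u .
\end{equation}

This bound is too weak for a plain union bound over the labelings.
We also need that vertices with rare labels are seldom in consistent pairs.
For $v\in U$, let $\mu_v$ be the fraction of the $R$ copies of $A_v$ that
have the label $\sigma_v$. We claim that for a random pair and $0<z\leq1$,
\begin{equation}\label{e_rare}
\Pr[\mbox{the pair is consistent and }\min(\mu_v,\mu_{v'})\leq z]
\leq6z^{1-1/j}u .
\end{equation}
By symmetry it is enough to bound by $3z^{1-1/j}u$ the probability of being
consistent with $\mu_{v'}\leq z$. Given $v\in U$ and $A_{v'}$, exactly $s$
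labels on $A_{v'}$ are consistent with $\sigma_v$. So the probability is
at most $szu$, which suffices when $z\leq s^{-j}$.

Now let $z>s^{-j}$. Call a label on a subspace {\em common} if more than
$s^{-j}R$ copies have it; a subspace has fewer than $s^j$ common labels.
Pairs with $\sigma_{v'}$ not common contribute at most $s^{1-j}u$, by the
previous bound. Pairs in which $\sigma_{v'}$ is the only common label on
$A_{v'}$ consistent with $\sigma_v$ contribute at most $zu$.
In the remaining pairs, $\sigma_{v'}$ coincides on $A_v\cap A_{v'}$ with
another common label on $A_{v'}$. Conditioning on $v'\in U$, these
contribute at most $s^js^{1-D}u=s^{1-j}u$.
Both $z$ and $s^{1-j}$ are at most $z^{1-1/j}$, and (\ref{e_rare}) follows.

Now we sample the edges. Join each two vertices with adjacent subspaces
independently, with the probability that makes the expected degree equal
to $d'$. Here $d'\geq\max(d,1/\xi)$ is a large constant depending only on
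$d$ and $\xi$. Call the resulting graph $G'$.
A labeling $(U,\sigma)$ with $U\neq\emptyset$ is {\em bad} if $G'$ has a
set $H$ of consistent edges such that every $W\subseteq U$ meets at least
$(1+\xi)|W|$ edges of $H$, and more than $|U|/2$ edges of $H$ are stray.
We claim that with probability at least $7/8$ no labeling is bad.

Define the constants
\[
C=\sum_{i\geq0}2^{(i+1)\kappa}\cdot6\cdot2^{-i(1-1/j)}<\infty,
\qquad \Lambda=\big(4\exp(1+d'(C+1))\big)^2 .
\]
By dominated convergence we can fix $\delta$ so small that
\[
\sum_{i\geq0}2^{(i+1)\kappa}
\min\big(6\cdot2^{-i(1-1/j)},\,5\delta^{1/3}\big)\leq1/\Lambda .
\]
Fix a labeling. Give a consistent pair the weight
$\omega=\min(\mu_v,\mu_{v'})^{-\kappa}$, multiplied by $\Lambda$ if the pair
is stray. Other pairs have weight $0$. Group the pairs by the $i$ with
$2^{-i-1}<\min(\mu_v,\mu_{v'})\leq2^{-i}$. Then (\ref{e_stray}) and
(\ref{e_rare}) show that a random pair has mean weight at most $(C+1)u$.
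The edges of $G'$ are independent and their expected number is $d'|V|/2$, so
\[
\E\prod_{e\in E(G')}(1+\omega_e)\leq\exp\big(d'(C+1)|U|\big).
\]

Suppose that $H$ shows the labeling to be bad, and let
$\ell_v=\ln(1/\mu_v)\geq0$. Apply the first condition on $H$ to the sets
$W=\{v:\ell_v>y\}$ and integrate over $y\geq0$. This gives
$\sum_{vv'\in H}\max(\ell_v,\ell_{v'})\geq(1+\xi)\sum_{v\in U}\ell_v$.
With the second condition, we obtain
$\prod_{e\in H}\omega_e\geq\Lambda^{|U|/2}\prod_{v\in U}\mu_v^{-1}$.
By Markov's inequality, the labeling is bad with probability at most
$\prod_{v\in U}(\mu_v/4\mathrm{e})$.

Let $K$ be the number of pairs made of a $D$-dimensional subspace and a
label on it; $K$ does not depend on $R$. A labeling is determined by
choosing a set of copies for each of these $K$ pairs. Since
$\binom Rc\leq(\mathrm{e}R/c)^c$, the probability that some labeling with
$|U|\geq K+4$ is bad is at most
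\[
2^{-K-4}\sum_{(U,\sigma)}\prod_{v\in U}\frac{\mu_v}{2\mathrm{e}}
\leq2^{-K-4}\left(1+\sum_{c=1}^R\binom Rc
\Big(\frac{c}{2\mathrm{e}R}\Big)^c\right)^{K}\leq\frac1{16}.
\]
A bad labeling with $|U|<K+4$ needs a vertex set of bounded size that spans
more edges than vertices. There are $O(R)$ vertices and each edge has
probability $O(1/R)$, so this has probability $O(1/R)$.
The claim follows for large $R$.

Next we reduce the degree. Delete from $G'$ every edge with an end of
degree above $(1+\xi)d'$. At most $(1+\xi)d'|V|/2$ edges remain.
For large $d'$, Chebyshev's inequality shows that the expected number
remaining is at least $(1-\xi)d'|V|/2$. So with probability at least $1/3$,
at least $(1-2\xi)d'|V|/2$ remain. Fix such an outcome that has no bad
labeling. By Vizing's theorem the remaining edges split into
$\lfloor(1+\xi)d'\rfloor+1\leq(1+2\xi)d'$ matchings.
Let $G$ be the union of the $d$ largest. Then
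\[
\frac{d|V|}4\leq\frac{1-2\xi}{1+2\xi}\cdot\frac{d|V|}2\leq m\leq\frac{d|V|}2 .
\]

A proper subspace contains $A_v$ for at most $|V|/s$ vertices, and so it
contains $A_e$ for at most $d|V|/(2s)\leq2m/s$ edges. This is (i).
A set $H$ as in (ii) has more than $(1+\xi)|V|$ edges, by the choice of
$\xi$. Take a minimal vertex set $U$ spanning more than $(1+\xi)|U|$ of
them, and restrict $H$ and the labeling to $U$. By minimality, every
$W\subseteq U$ meets at least $(1+\xi)|W|$ of these edges. The restricted
labeling is not bad, so at least $|U|/2$ of the edges are not stray.
Its list has at most $|U|/(\delta|V|)$ members. One of them therefore fits
both ends of at least $\delta|V|/2\geq\delta m/d$ edges of $H$.
This proves Lemma \ref{l_graph}, with $\eta=\delta/d$.

\section{The bound for an arbitrary exponent}\label{s_limit}

For the first statement of Theorem \ref{t_limit} it is enough to treat
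$k=2d+1$. Take $D$ and $\eta$ from Lemma \ref{l_graph}, and put
\[
L=p(D+1),\qquad\theta=\eta^{L+1}/2,\qquad\tau=\lceil4/\theta\rceil .
\]
Fix a large prime $s$ and a graph $G$ as in the lemma, and let
$t=\lfloor\theta m\rfloor$. Property (i) forces $m\geq s/2$. So for large
$s$ we have
\begin{equation}\label{e_par}
(2L+1)/s<\theta,\qquad t\geq\theta m/2\geq2,\qquad 2m\tau/s\leq t/2 .
\end{equation}
All of these parameters stay fixed from here on.

Let $Y$ be a vector space over $\F$ with $q$ elements, where $q$ tends to
infinity. The ground set $N$ consists of the pairs $(e,\varphi)$ with $e$
an edge of $G$ and $\varphi:A_e\to Y$ linear. Thus $n=mq^{D+1}$.
Let $\cW$ be the set of linear maps from $\F^L$ to $Y$, so that
$|\cW|=q^L=(n/m)^p$. For $w\in\cW$, let $B_w$ be the set of the $m$ elements
$(e,w|_{A_e})$. By (i), applied to the kernel of $w-w'$, we have
$|B_w\cap B_{w'}|\leq2m/s$ for $w\neq w'$.

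For each vertex $v$, divide the elements $(e,\varphi)$ with $v\in e$ into
classes according to $\varphi|_{A_v}$. Let $g_v$ be the polymatroid of
Lemma \ref{l_eq} for these classes; it ignores all other elements.
Call $S\subseteq N$ {\em coherent} if it meets at most one class at every
vertex. A coherent set has at most one element $(e,\varphi_e)$ on each
edge $e$.

We claim that if $S$ is coherent and $|S|>(2/d+\eps)m$, then
$|S\cap B_w|>t$ for some $w\in\cW$. Let $H$ be the set of edges used by $S$.
Choose edges $e_0,\ldots,e_L$ of $G$ and a linear map $\psi:Y\to\F$,
uniformly and independently. For each $\psi$, the maps $\psi\circ\varphi_e$
give a labeling in which the edges of $H$ are consistent. So by (ii), with
probability at least $\eta^{L+1}=2\theta$, all $e_i$ are in $H$ and the maps
$\psi\circ\varphi_{e_i}$ have a common linear extension to $\F^L$.

If the maps $\varphi_{e_i}$ themselves have no common extension, there are
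$x_i\in A_{e_i}$ with $\sum_ix_i=0$ and $\sum_i\varphi_{e_i}(x_i)\neq0$.
The map $\psi$ vanishes on the latter sum with probability $1/s$.
Also, by (i), the spaces $A_{e_1},\ldots,A_{e_L}$ fail to span $\F^L$ with
probability at most $2L/s$. Hence, with probability at least
$2\theta-(2L+1)/s>\theta$, all $e_i$ are in $H$ and the maps $\varphi_{e_i}$
have a common extension $w$ that is determined by $e_1,\ldots,e_L$.
Given $e_1,\ldots,e_L$, this event has probability at most
$\max_w|S\cap B_w|/m$. The claim follows.

Now we add the hidden matroid, following \cite{BH}. For $J\subseteq\cW$,
write $B_J=\bigcup_{w\in J}B_w$. For $\cD\subseteq\cW$, define
\[
\rho_\cD(S)=\min\Big(m,\ \min_{J\subseteq\cD,\ |J|<\tau}
\big(|S\cup B_J|-(m-t)|J|\big)\Big).
\]
We check that this is the rank function of a matroid.
The bound on pairwise intersections gives
\begin{equation}\label{e_union}
|B_J|\geq m|J|-(m/s)|J|(|J|-1).
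\end{equation}
By (\ref{e_par}), it follows that $|B_J|-(m-t)|J|\geq t|J|/2$ for
$|J|\leq2\tau$. This is at least $1$ if $J\neq\emptyset$, and at least $m$
if $|J|\geq\tau$. So $\rho_\cD$ is $0$ on the empty set and $1$ on every
element, and it is clearly monotone. The submodular inequality for $S,S'$
follows from monotonicity if one of them has value $m$.
Otherwise let $J,J'$ attain their values, and use
\[
|S\cup B_J|+|S'\cup B_{J'}|\geq
|S\cup S'\cup B_{J\cup J'}|+|(S\cap S')\cup B_{J\cap J'}| .
\]
The set $J\cap J'$ is allowed in the minimum for $S\cap S'$. The set
$J\cup J'$ is either allowed for $S\cup S'$ or gives a value of at least
$m$. Thus $\rho_\cD$ is submodular.
If $w\in\cD$, then $J=\{w\}$ gives $\rho_\cD(B_w)\leq t$.
If $w\notin\cD$, then (\ref{e_union}) for $J\cup\{w\}$ shows that each term
of the minimum is at least $m+|J|(t-m\tau/s)\geq m$, so $\rho_\cD(B_w)=m$.

Choose $w^*\in\cW$ uniformly at random, and let
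\[
f=\rho_{\cW\setminus\{w^*\}}+\sum_vg_v,\qquad f_0=\rho_\cW+\sum_vg_v .
\]
Both are polymatroids in which every element has value $2d+1=k$.
A set is independent in such a sum exactly when each summand is additive
on it. So $B_{w^*}$ is independent for $f$, and the optimum of $f$ is
$r=m$, whatever $q$ is. An independent set of $f_0$ is coherent and has at
most $t$ elements in each $B_w$. By the claim, its size is at most
$(2/d+\eps)m$.

For each $S$, fix a set $J(S)$ attaining the inner minimum in
$\rho_\cW(S)$. Then $f(S)\geq f_0(S)$, with equality unless $w^*\in J(S)$.
Lemma \ref{l_hide} applies with $\pi=\tau/|\cW|=\tau(m/n)^p$, and
$\Omega(n^p)$ queries are needed. Successive values of $n$ differ by the
constant factor $s^{D+1}$, so padding with elements of value zero covers
all large $n$.

{\bf Note.} We have $\hat f(P)=\hat f_0(P)$ unless $w^*\in J(S)$, where $S$
attains the minimum in (\ref{e_nat}) for $f_0$. So the same bound holds for
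queries to $\hat f$.

It remains to prove the statement for $k\geq3$. Take the construction above
with $d=4$, so that the blocks in (\ref{e_nat}) have nine points.
The points form the new ground set. For an edge $e$, let $P_e$ be the set
of points of all the elements $(e,\varphi)$. As in \cite{JK,Lov}, define
for $P\subseteq P_e$
\[
c_e(P)=\begin{cases}2|P| & \mbox{if } |P|\leq8,\\
17 & \mbox{if $|P|=9$ and $P$ is not a block},\\
18 & \mbox{otherwise.}\end{cases}
\]
The marginal values are $2$ on sets of size at most $7$, then $2$ or $1$,
then $1$ or $0$, and then $0$. So $c_e$ is a $2$-polymatroid, and
$\hat f(P)+\sum_ec_e(P\cap P_e)$ is a $3$-polymatroid with optimum $9m$.
An independent set has at most nine points in each $P_e$, and has nine only
if they form a block. With $\hat f_0$ in place of $\hat f$, these blocks
form an independent set of $f_0$, so there are at most $(1/2+\eps)m$ of
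them and at most $(17/2+\eps)m$ points in all.
The Note and Lemma \ref{l_hide} complete the proof of Theorem \ref{t_limit}.

{\bf Tightness.} By \cite[Theorem 1.4]{HM}, for every $\eps>0$ and all large
$k$ there is a randomized polynomial-time algorithm for Matroid $k$-Parity
with ratio $1/((1/4+\eps)k)$. Theorem \ref{t_limit} with
$d=\lfloor(k-1)/2\rfloor$ gives $\alpha_k(p)\leq4/(k-2)$ for $k\geq7$ and
all $p$. Hence $\sup_p\alpha_k(p)=(4+o(1))/k$.

\paragraph{Method Limitations}
We do not determine $\alpha_k(p)$ for $k\geq3$ and a fixed $p\geq3$.
Theorem \ref{t_steps} gives $\alpha_k(3)\leq3/(k+2)$ and
$\alpha_k(4)\leq4/(k+3)$, and we do not know whether these are attained.
The optimum $r$ in Theorem \ref{t_limit} is very large compared to $p$,
so the exponent we obtain is far below the exponent $r$ of exhaustive search.

\end{document}
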